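\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\Cox{\hfill$\square$}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\F{{\cal F}}
\def\LL{{\cal L}}
\def\DD{{\cal D}}
\def\ee{\epsilon}
\def\osc{\mathop{\rm osc}}
\def\av#1{\langle #1\rangle}
\def\pf{\noindent{\sc Proof: }}

\begin{document}

\begin{center}
{\large\bf Network formation by reinforcement learning: equality or two leaders}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:}
In the game Three's Company of Pemantle and Skyrms, each of $N$ identical
agents repeatedly invites two guests. Ties are reinforced by use and
discounted at rate $x$. We let the tie between the guests enter the host's
choice with an exponent $\alpha$, and find a phase transition at
$\alpha=1/2$. Let $N\to\infty$ with $x\le N^{-5}$, starting from equal
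weights with the stationary total. For $0\le\alpha<1/2$ the network stays
nearly uniform for an exponentially long time. For $1/2<\alpha<1$, with
probability tending to one, exactly two agents take over the whole
population at time $(3+o(1))\log(1/x)/((4\alpha-2)x)$. They keep their
position forever, and eventually everyone else meets only these two. We
also determine all trapping states for $0<\alpha\le1$. At $\alpha=1$ we
prove the takeover when two agents have a small head start, $N$ is large
and $x\to0$.

\section{Introduction}

A host who wants company invites two guests. She favors people she knows
well, and she may also prefer guests who know each other. The meeting
strengthens the three ties among those present, and all ties fade with
time. If everybody behaves in this way, and nobody begins with an
advantage, what kind of society results?

Pemantle and Skyrms~\cite{PSa,PSb} introduced this process under the name
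Three's Company. They found a well mixed medium run, exponentially long in
the length of the agents' memory, followed by a breakup into cliques of
three, four or five. They also posed three general questions about such
models: what the traps are, how long it takes to reach one, and how the
answers depend on the details of the model.

We study these questions for one such detail, the exponent $\alpha$ given
to the tie between the two guests. The case $\alpha=0$ is the rule that
Pemantle and Skyrms describe in words, and $\alpha=1$ is the rule in their
displayed formula. Our main result concerns large populations with long
memories, started from equal weights at their stationary level. For
$\alpha<1/2$ the egalitarian medium run survives. For $1/2<\alpha<1$ both
the medium run and the cliques disappear. Chance singles out two agents,
and after a time only logarithmically longer than the memory, all the others
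attach themselves permanently to that pair. The process has a vast number of
traps, but up to relabeling only one of them is seen.

\section{Reinforcement and the origin of hierarchy}

The learning rule is the discounted rule of Roth and Erev~\cite{RE}, applied
to networks by Skyrms and Pemantle~\cite{SP}. When interactions involve two
people, unequal structures are familiar. The traps found in~\cite{SP} and
by Bonacich and Liggett~\cite{BL} are built from stars. In a model without
discounting, Kious and Tarr\`es~\cite{KT} show that the stable equilibria in
which no agent drops out are unions of stars, and that each is approached
with positive probability. Van der Hofstad, Holmes, Kuznetsov and
Ruszel~\cite{HHKR} study the stable equilibria of strongly reinforced urns
on graphs. Such results describe what can happen. The question here is
which of the many possible outcomes a large population chooses.

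The closest earlier work on that question is by Kawakatsu, Chodrow, Eikmeier
and Larremore~\cite{KCEL}. In a model of discounted endorsements they
locate, by linearization, the point at which equality becomes unstable, and
they explore the resulting hierarchies numerically. A pair of leaders has
been seen in simulations of a different model by Allahverdyan and
Galstyan~\cite{AG}. We follow the random process rigorously from the
symmetric state to its final trap.

The idea that a winner is the first of several competitors to explode goes
back to Rubin's treatment of urns, reported in~\cite{Dav}, and was used for
superlinear preferential attachment by Oliveira and Spencer~\cite{OS}. In
those models the competitors can be given independent clocks. Here they
interact, and the first explosion changes the contest for second place.

\section{Mathematical background}

A process with small steps follows its mean motion over bounded intervals of
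rescaled time, as long as the mean motion stays in a region where it is
smooth~\cite{Nor,Ben}. It leaves an attractor only after an exponentially
long wait, which is the mechanism of~\cite{PSb}. It leaves an unstable
equilibrium in logarithmic time~\cite{Kif}. These principles concern a
fixed dimension. We need estimates that are uniform in $N$, and we derive
them from two standard inequalities.

The first is Freedman's inequality~\cite{Fr}. If a martingale starts at
zero, has increments bounded by $b$, and has conditional variances summing
to at most $v$, then the probability that its absolute value ever reaches
$y$ is at most $2\exp(-y^2/(2v+2by))$.

The second is the Berry--Esseen theorem in the plane~\cite{Be}. Suppose a
sum of independent centered vectors has identity covariance and each summand
has length at most $b$. Then its probability of lying in any convex set is
within $Cb$ of the standard Gaussian probability, with $C$ an absolute
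constant.

\section{Three's Company with acquainted guests}

\subsection{Specification of the model}

Fix $N\ge4$, $x\in(0,1)$ and $\alpha\in[0,1]$. Each edge $e=\{i,j\}$ of the
complete graph on the agents has a weight $W_e(t)=W_{ij}(t)>0$. Given the
past $\F_t$, the agents independently choose trios $U(i,t)$ according to
\begin{equation}\label{eq:rule}
\P\big(U(i,t)=\{i,j,k\}\mid\F_t\big)\ \propto\
W_{ij}(t)\,W_{ik}(t)\,W_{jk}(t)^\alpha .
\end{equation}
If $\xi_e(t)$ is the number of these $N$ trios that contain $e$, then
$$W_e(t+1)=(1-x)W_e(t)+\xi_e(t).$$
We use the two normalizations
$$w=xW,\qquad A=(N-1)w/6 .$$
The {\em balanced start} is $A_e(0)=1$ for all $e$. The weights are then
equal and their total has the stationary value $3N/x$, as in Section~4
of~\cite{PSb}.

\subsection{Analysis of the model}

Here is the main result. All proofs are in the appendix.

\begin{thm}\label{th:main}
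Use the balanced start, fix $\alpha$ and $\ee\in(0,1)$, and let $N\to\infty$
with $0<x=x_N\le N^{-5}$.
\begin{enumerate}
\item[(i)] If $0\le\alpha<1/2$, there is a $c>0$ such that, with probability
tending to one, $|A_e(t)-1|\le\ee$ for all $e$ and all $t\le\exp(c/(Nx))$.
\item[(ii)] If $1/2<\alpha<1$, put
$$t_*=\frac{3}{4\alpha-2}\,\frac{\log(1/x)}{x}.$$
With probability tending to one there are two agents, the leaders, such that
the following hold.
\begin{enumerate}
\item[(a)] For $t\le(1-\ee)t_*$, all edges satisfy $|A_e(t)-1|\le\ee$.
\item[(b)] At every time $t\ge(1+\ee)t_*$, every agent has conditional
probability at least $1-\ee$ of forming a trio that contains both leaders.
\item[(c)] All but finitely many of the trios ever formed contain both
leaders.
\end{enumerate}
\end{enumerate}
\end{thm}

An informal calculation explains the threshold. Suppose one agent has ties
$A_e=a$ to a large population whose other ties equal one. A third of her
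reinforcement ordinarily comes from the trios she hosts, and this amount
does not depend on $a$. The other two thirds come from invitations, whose
frequency is multiplied by $a^{1+\alpha}$. In time units of $1/x$,
\begin{equation}\label{eq:one}
\dot a=\tfrac13+\tfrac23a^{1+\alpha}-a .
\end{equation}
The rest point $a=1$ has exponent $\beta=(2\alpha-1)/3$. When $\beta>0$,
any advantage explodes in finite time.

The work lies in showing that the process ends with precisely two winners.
The initial advantages are nearly Gaussian, so the largest few differ by a
relative amount of order $1/\log N$. When the luckiest agent explodes, her
rivals are already far above average, and she then reinforces all of them.
We show that the runner-up wins the resulting race and is adopted by
everyone before a third agent can explode. By then both guest places are
taken, and no invitations are left to sustain a rival.

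To see how selective this is, we list all the traps. Let $G(t)$ be the
graph of edges used at time $t$. Call a graph on the $N$ agents {\em
locked} if every vertex lies in a triangle and, for every edge $e$, there is
a vertex all of whose triangles contain $e$.

\begin{thm}\label{th:traps}
Let $0<\alpha\le1$. For any $N\ge4$, any $x\in(0,1)$ and any positive
initial weights, $G(t)$ is almost surely eventually equal to a fixed locked
graph. Every locked graph occurs with positive probability.
\end{thm}

A {\em book} is a family of triangles sharing one edge. Every disjoint union
of books covering the agents is locked. Theorem~\ref{th:main}(ii) says that
the process chooses a single book containing everybody.

\section{The three-tie rule}

\subsection{Specification of the model}

At $\alpha=1$ a trio is chosen in proportion to the product of all three of
its ties. This is the formula displayed as the definition of Three's Company
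in both~\cite{PSa} and~\cite{PSb}. The accompanying text describes
$\alpha=0$. The eigenvalues computed in~\cite{PSb} are also those for
$\alpha=0$, which is evidently the intended rule.

\subsection{Analysis of the model}

The two rules behave very differently. The complete graphs on four and five
vertices are not locked, while arbitrarily large books are. By
Theorem~\ref{th:traps}, the decomposition into cliques in
\cite[Theorem~4.1]{PSa} therefore fails for the displayed rule, and for every
$\alpha\in(0,1]$. Lemma~\ref{lem:lin} shows that the uniform state is
linearly unstable exactly when
$$\alpha>\frac12+\frac3{N(N-3)} .$$
At $\alpha=1$ this includes every $N\ge5$. An arbitrarily small head start
then suffices to produce two leaders in a large population.

\begin{thm}\label{th:head}
Let $\alpha=1$ and $\ee\in(0,1)$. Set $A_e(0)=1+\ee$ if $e$ has exactly one
endpoint in $\{1,2\}$, and $A_e(0)=1$ otherwise. For each
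$N\ge N_0(\ee)$, the probability that all but finitely many trios contain
both $1$ and $2$ tends to one as $x\to0$.
\end{thm}

\subsection{Further discussion}

We expect two leaders to arise at $\alpha=1$ without a head start, but we
have not proved this. Our argument uses $\alpha<1$ to keep each agent's ties
to the general population nearly equal, and to keep the ties among the
contenders from growing too fast. Theorem~\ref{th:main} also leaves open the
critical value $\alpha=1/2$, larger discount rates, and the unit initial
weights of~\cite{PSa}. We have not tried to optimize the bound $N^{-5}$.

\section{Conclusion}

In the regime of Theorem~\ref{th:main}, the egalitarian medium run of Three's
Company withstands a weak preference for guests who know each other. A
stronger preference turns the same learning rule into a source of permanent
hierarchy, although all agents are alike and all meetings pay the same. The
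long run is then a good guide to what is observed after a modest number of
memory spans.

\section{Appendix: proofs}

Throughout, $|\cdot|$ is the maximum norm, $\osc$ is maximum minus minimum,
and
$$\ell=\log N,\qquad \delta=\ell^{-1/4},\qquad \eta=\ell^{-3},\qquad
\beta=(2\alpha-1)/3 .$$
Positive constants $c,C$ may depend on $\alpha$ and on the parameter $M$
introduced below. A quantity is {\em negligible} if it is $O(\ell^{-K})$ for
every $K$, and {\em moderate} if it lies in $[\ell^{-C},\ell^C]$. All such
estimates are uniform over the agents.

Let $Z_i=\sum_{\{j,k\}}w_{ij}w_{ik}w_{jk}^\alpha$, and let $m_e(w)$ be the
conditional mean of $\xi_e$. The mean motion is $\dot w=m(w)-w$.

\subsection{Near the uniform state}

Put $h=A-1$. For $|h(t)|\le1/2$,
\begin{equation}\label{eq:rec}
h(t+1)=(1+x\LL)h(t)+x\,O(|h(t)|^2)+\Delta(t),\qquad
\Delta=x(N-1)(\xi-m)/6 ,
\end{equation}
where $\LL$ is the linearized mean motion. The error bound is uniform in
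$N$, because the drift is built from averages and ratios of averages;
see~(\ref{eq:log}).

\begin{lem}\label{lem:lin}
The operator $\LL$ has eigenvalue $-1$ on constants, eigenvalue
$$\beta_N=\frac{2(1+\alpha)}3\,\frac{N(N-3)}{(N-1)(N-2)}-1\ \le\ \beta$$
on arrays $u_i+u_j$ with $\sum u_i=0$, and eigenvalue
$\frac{(2+\alpha)(N-4)}{3(N-2)}-1$ on arrays with zero row sums. The three
spectral projections are bounded uniformly in $N$.
\end{lem}

\pf
For $h_{ij}=u_i+u_j$, the relative first order change in the probability that
$i$ invites $j,k$ is $(1+\alpha)(u_j+u_k+2u_i/(N-1))$. For $h$ with zero row
sums it is $h_{ij}+h_{ik}+\alpha h_{jk}$. Averaging over the three possible
hosts and over $k$ gives the relative change in $m_{ij}$, and hence the
eigenvalues. Constants do not change $m$. To decompose a general $h$,
subtract its mean and then take $u_i=\sum_jh_{ij}/(N-2)$. \Cox
\medskip

Set $\Delta$ equal to zero from the first time that $|h|>1/2$. Let $\Pi$ be
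a sum of spectral projections whose eigenvalues are at most $-c$, and put
$$S(t)=\sum_{u<t}(1+x\LL)^{t-1-u}\,\Pi\Delta(u).$$
Reveal the choices one host at a time. Since
${\rm Var}(\xi_e\mid\F_u)\le m_e\le C/N$, each entry of $S(t)$ is a sum of
martingale increments of size $O(Nx)$ with total variance $O(Nx)$.
Freedman's inequality gives
\begin{equation}\label{eq:S}
\P(|S_e(t)|\ge y)\le2\exp(-cy^2/(Nx)),\qquad 0<y\le1 .
\end{equation}

\noindent{\sc Proof of Theorem~\ref{th:main}}(i):
All eigenvalues are at most $-c$, so we take $\Pi$ to be the identity. We may
assume $\ee$ is small. By~(\ref{eq:S}), with probability tending to one
$|S(t)|\le\ee/2$ for all $t\le\exp(c'\ee^2/(Nx))$. Induction
in~(\ref{eq:rec}) then gives $|h(t)|\le\ee/2+C\ee^2\le\ee$. \Cox
\medskip

From here through Lemma~\ref{lem:capture} we assume $1/2<\alpha<1$. Call
$z\in{\mathbb R}^N$ {\em $M$-regular} if, after relabeling the agents so that
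$z$ is decreasing,
$$|z|\le2,\qquad |z_1-1|\le\delta,\qquad
z_1-z_2,\ z_2-z_3\in[1/(M\ell),\,M/\ell],$$
and the {\em bulk} $B=\{i:|z_i|\le\delta\}$ omits at most
$Ne^{-\sqrt\ell/2}$ agents.

\begin{lem}\label{lem:seed}
Under the hypotheses of Theorem~\ref{th:main}(ii) there is a deterministic
time $t_0\sim t_*$ with the following property. For each $\ee'>0$ there is an
$M$ such that, for large $N$, with probability at least $1-\ee'$ we have
$|h(t)|=O(\eta)$ for $t\le t_0$, and at time $t_0$
\begin{equation}\label{eq:seed}
A_{ij}=1+\eta(z_i+z_j)+O(\eta^2)\qquad\mbox{with $z$ $M$-regular.}
\end{equation}
\end{lem}

\pf
Let $\rho=1+x\beta_N$, and let $\chi_i(u)$ count the invitations received by
$i$ at time $u$. Define
$$V_i(t)=\frac{x(N-1)}{3(N-2)}\sum_{u<t}\rho^{-u-1}
\big(\chi_i(u)-\E(\chi_i(u)\mid\F_u)\big),$$
stopped in the same way as $\Delta$. Take $\Pi$ to be the sum of the two
stable projections. Then~(\ref{eq:rec}) gives
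\begin{equation}\label{eq:duh}
h_{ij}(t)=\rho^t(V_i(t)+V_j(t))+S_{ij}(t)
+O\Big(x\sum_{u<t}\rho^{t-u}|h(u)|^2\Big).
\end{equation}
Let $V_i^\circ$ be the analogue of $V_i(\infty)$ for independent uniform
choices of trios. Its variance $\sigma^2$ is of order $x$. Put
$\zeta_i=V_i^\circ/\sigma$ and $z_i=\zeta_i/\sqrt{2\ell}$. Let $t_0$ be the
first $t$ with $\rho^t\sigma\sqrt{2\ell}\ge\eta$. Then $t_0\sim t_*$.

Note that $Nx\le x^{0.8}$. By~(\ref{eq:S}) and Freedman's inequality, with
probability tending to one $|S(t)|\le x^{0.39}$ and $|V(t)|\le C\sqrt{x\ell}$
for all $t\le t_0$. Write $g_t=\rho^t\sqrt{x\ell}$, which is $O(\eta)$.
Induction in~(\ref{eq:duh}) gives
\begin{equation}\label{eq:hb}
|h(t)|\le x^{0.39}+Cg_t ,
\end{equation}
since the last term of~(\ref{eq:duh}) is then
$O(\rho^tx^{0.78}+g_t^2)=O(\eta g_t)$.

Couple each choice maximally with a uniform one. The probability that the two
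differ and that one of them has $i$ as a guest is $O(|h(u)|/N)$. Stop if
(\ref{eq:hb}) fails. The difference between $V_i(t_0)$ and the corresponding
partial sum of $V_i^\circ$ then has variance $O(x^{1.39})$. The remaining
terms of $V_i^\circ$ have variance $O(x^2\ell^7)$. By Chebyshev's inequality,
$|V(t_0)-V^\circ|\le\eta\sqrt x$ with probability tending to one. This proves
the expansion in~(\ref{eq:seed}).

It remains to check regularity. The $\zeta_i$ are exchangeable and sum to
zero, so their correlations are $-1/(N-1)$. By the Berry--Esseen theorem, the
law of a pair $(\zeta_i,\zeta_j)$ agrees on convex sets with the Gaussian law
of the same covariance, up to $O(\sqrt x)=o(N^{-2})$. Markov's inequality now
gives $|z|\le2$ and the required size of $B$, with probability tending to one.

Let $b=\sqrt{2\ell}\,(1+O(\ell^{-1}\log\ell))$ be the upper $1/N$ quantile of
the standard normal law, and put $\omega_i=b(\zeta_i-b)$. For fixed
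$y,\gamma>0$ and $i\ne j$, the Gaussian density gives
$$N\P(\omega_i>\pm y)\to e^{\mp y},\qquad
N^2\P(\omega_i,\omega_j>-y)\to e^{2y},$$
$$\limsup N^2\,\P(\omega_i,\omega_j\in[-y,y],\ |\omega_i-\omega_j|\le\gamma)
\le4y\gamma e^{2y}.$$
Take $y$ large and then $\gamma$ small. By first and second moments, with
probability at least $1-\ee'/2$ no $\omega_i$ exceeds $y$, at least three
exceed $-y$, and no two of these are within $\gamma$ of each other. This
gives the remaining conditions for a suitable $M$. \Cox

\subsection{Passage to the mean motion}

Define $s_0$ by $e^{\beta s_0}=\eta$, and rescale time by
$s=s_0+x(t-t_0)$. An {\em approximate solution} is a positive Lipschitz path
on $[s_0,s_0+1.9\ell]$ satisfying, almost everywhere,
$$\dot w_e=(1+\ee_e(s))\,m_e(w)-w_e,\qquad |\ee_e(s)|\le N^{-1/2}.$$

\begin{lem}\label{lem:shadow}
Given any state at time $t_0$ satisfying~(\ref{eq:seed}), with probability
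tending to one the process stays entrywise within a factor $1+O(\ell/N)$ of
an approximate solution started at that state.
\end{lem}

\pf
On this interval $W_e\ge N^2$, since $W_e(t_0)\ge N^4$ and a step reduces a
weight by at most the factor $1-x$. As $\xi_e\le N$, the increments of
$\log W_e$ are $-x+O(x^2)+(1+O(1/N))\xi_e/W_e$. Since $w_e\le3N$, it follows
that $J_e(t):=\sum_{t_0\le u<t}\xi_e(u)/W_e(u)$ is $O(\ell)$.

Let $\bar J_e$ be the same sum with $m_e$ in place of $\xi_e$. Given the
past, $\xi_e$ is a sum of independent indicators, and $(N/W_e)^2\le1/W_e$.
Hence $\exp(\pm N(J_e-\bar J_e)-\bar J_e)$ are supermartingales. With
probability tending to one, $|J_e-\bar J_e|\le(\bar J_e+3\ell)/N$ for all $e$
and $t$, and so $|J_e-\bar J_e|=O(\ell/N)$.

Define $\log\hat w_e$ by linear interpolation of
$\log w_e(t_0)-x(t-t_0)+\bar J_e(t)$. This is within $O(\ell/N)$ of
$\log w_e(t)$. Its derivative in $s$ is
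$-1+m_e(w(t))/w_e(t)=-1+(1+O(\ell/N))m_e(\hat w)/\hat w_e$. \Cox
\medskip

The next four lemmas are deterministic. They concern any approximate solution
satisfying~(\ref{eq:seed}) at $s_0$, with the agents labeled so that $z$ is
decreasing, $M$ fixed and $N$ large. Let $T_i$ be the average of
$A_{ij}A_{ik}A_{jk}^\alpha$ over pairs $\{j,k\}$ not containing $i$. The
equation reads
\begin{equation}\label{eq:log}
\frac{d}{ds}\log A_{ij}=-1+\frac{1+\ee_{ij}}{3(N-2)}\sum_{k\ne i,j}
\left[\frac{A_{ik}A_{jk}^\alpha}{T_i}+\frac{A_{jk}A_{ik}^\alpha}{T_j}
+\frac{A_{ij}^{\alpha-1}A_{ik}A_{jk}}{T_k}\right].
\end{equation}
In particular no weight decays at a rate greater than one. We write
$\av{\cdot}$ for an average over the bulk, omitting coincident indices, and
$a_j=\av{A_{j\cdot}}$. If the terms of an average are within a factor
$\ell^{O(1)}$ of each other, restricting it to $B$ causes a negligible
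relative error.

Three of the proofs use a continuity argument. We make provisional
assumptions that hold initially, and show that as long as they hold, they hold
with room to spare. One assumption involves an exponent $K$, which is chosen
last. It enters only negligible errors, so the other constants do not depend
on it.

\subsection{The first leader}

\begin{lem}\label{lem:first}
There are constants $a_0\in(1/2,1)$ and $g>0$ such that at some time
$s_1=s_0+O(\log\ell)$ the following hold.
\begin{enumerate}
\item All $A_{ij}$ are moderate, and $A_{jk}=(1+O(\delta))a_j$ for $k\in B$.
Moreover $a_j\ge a_0$ for all $j$, and $a_j=1+O(\delta)$ for $j\in B$.
\item We have $a_1\sim\ell^4$, $a_2^\alpha\asymp\ell$, and $a_j\le(1-g)a_2$
for $j\ge3$.
\end{enumerate}
\end{lem}

\pf
In the variable $\theta=\log a$, equation~(\ref{eq:one}) is
$\dot\theta=f(\theta)$, where
$$f(\theta)=-1+(e^{-\theta}+2e^{\alpha\theta})/3 .$$
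We have $f(0)=0$, $f'(0)=\beta$, and $f'(\theta)\ge\beta e^{\alpha\theta}$ for
$\theta\ge0$. Define $\phi$ on $[0,\infty)$ by $\phi'f=\beta\phi$, $\phi(0)=0$
and $\phi'(0)=1$. It increases to a finite limit $\phi_\infty$, and
\begin{equation}\label{eq:phi}
\phi'\asymp e^{-\alpha\theta},\qquad \phi''=O(e^{-\alpha\theta}),\qquad
\phi_\infty-\phi(\theta)\sim ce^{-\alpha\theta}\quad(\theta\to\infty).
\end{equation}

For $j\notin B$ put $v^j=(\log A_{jk})_{k\in B}$ and $\theta_j=\av{v^j}$. Let
$s_1$ be the first time that some $\theta_j$ reaches $4\log\ell$. Up to $s_1$
assume provisionally that all $A_{ij}\in[\ell^{-K},\ell^K]$, that
$\theta_j\ge-\log2$ and $\osc v^j\le1$, and that
$e^{\beta s}\le2\phi_\infty$. Thus $s-s_0=O(\log\ell)$. Write
$\delta_s=\delta e^{\beta s}$, which is $O(\delta)$.

{\em The bulk.} Up to negligible errors, the entries within $B$ follow the
mean motion of a population of size $|B|$. They start within $O(\delta\eta)$
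of one, and by Lemma~\ref{lem:lin} the linearized flow over time $u$ has norm
at most $Ce^{\beta u}$. Variation of constants shows that they remain
$1+O(\delta_s)$, the quadratic term contributing only $O(\delta_s^2)$.

{\em The other rows.} By~(\ref{eq:log}), each $v=v^j$ satisfies
$\dot v=F(v)+E(s,v)$ up to a negligible error, where
$$F_k(v)=-1+\tfrac13\Big(\av{e^v}^{-1}+\av{e^{\alpha v}}
+e^{(\alpha-1)v_k}\av{e^v}\Big).$$
The correction $E$ comes from inserting the bulk entries, which are weights
$1+O(\delta_s)$, into these averages. It is the same function for every $j$.
Both $E$ and its derivative in $v$ are $O(\delta_se^{\alpha\theta})$, where
$\theta=\av v$. Since $\alpha<1$,
$$\frac d{ds}\osc v\le e^{\alpha\theta}(-c\osc v+C\delta_s).$$
Initially $\osc v=O(\delta\eta)$, so $\osc v\le C\delta_s$ throughout.

The function $\av{F(v)}-f(\av v)$ vanishes at constant vectors, together with
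its derivative. Hence, up to a negligible error,
\begin{equation}\label{eq:theta}
\dot\theta_j=f(\theta_j)+\tilde E(s,v^j),
\end{equation}
where $\tilde E$ and its derivative in $v$ are $O(\delta_se^{\alpha\theta})$ on
the convex set $\{\osc v\le C\delta_s,\ \theta\ge-\log2\}$. Since
$f(-\log2)=(2^{1-\alpha}-1)/3>0$, every $e^{\theta_j}$ stays above a constant
larger than $1/2$.

Also $\dot\theta_j\ge a_j^\alpha/2-1$, so
\begin{equation}\label{eq:int}
\int a_j^\alpha\,ds=O(\log\ell).
\end{equation}
This holds trivially for $j\in B$. The right side of~(\ref{eq:log}) lies
between $-1$ and $C(a_i^\alpha+a_j^\alpha+\ell^8A_{ij}^{\alpha-1})$. The last
term is bounded when $A_{ij}\ge\ell^{8/(1-\alpha)}$, so (\ref{eq:int}) shows
that all entries are moderate, with an exponent independent of $K$.

{\em Explosion times.} Put $\Phi_j=e^{-\beta s}\phi(\theta_j^+)$.
By~(\ref{eq:theta}), when $\theta_j>0$ we have $\dot\Phi_j=\Psi(s,v^j)$ up to a
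negligible error, where $\Psi=e^{-\beta s}\phi'(\theta)\tilde E$.
By~(\ref{eq:phi}), $\Psi$ and its derivative in $v$ are $O(\delta)$. Therefore
$$\Phi_j=z_j^++O(\delta\log\ell)=z_j^++o(1).$$
Taking $j=1$ gives $e^{\beta s}\le(1+o(1))\phi_\infty$. This completes the
continuity argument and shows that $s_1$ is reached. It also shows that
$a_j=O(1)$ when $z_j<1/2$, and that $\theta_j>0$ when $z_j\ge1/2$.

{\em Gaps.} Let $j\ne1$ have $z_j\ge1/2$. Put $D=v^1-v^j$ and $\bar D=\av D$.
Initially $\bar D=\eta(z_1-z_j)+O(\eta^2)\ge\ell^{-5}$ and
$\osc D=O(\ell^{-6})$. At any point of the segment from $v^j$ to $v^1$, the
derivative of $F+E$ in the direction $D$ is
$$f'(\theta)\bar D-\tfrac{1-\alpha}3e^{\alpha\theta}(D-\bar D)
+O(\delta e^{\alpha\theta}|D|).$$
Let $\kappa\ge1$ be the mean of $e^{\alpha\theta}$ along the segment. Up to
negligible errors,
$$\frac d{ds}\bar D\ge\kappa(\beta\bar D-C\delta|D|),\qquad
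\frac d{ds}\osc D\le\kappa(-c\osc D+C\delta|D|).$$
It follows that $\bar D$ increases and that $\osc D\le\bar D$ persists. In
particular it is $\theta_1$ that reaches $4\log\ell$, and
$e^{\beta s_1}\to\phi_\infty$. By~(\ref{eq:phi}) and the bound on the
derivative of $\Psi$,
$$|\dot\Phi_1-\dot\Phi_j|\le C\delta\bar D\le C\delta a_1^\alpha(\Phi_1-\Phi_j).$$
Initially $\Phi_1-\Phi_j=z_1-z_j+O(\eta)$. Gronwall's inequality
and~(\ref{eq:int}) give $\Phi_1-\Phi_j=(1+o(1))(z_1-z_j)$.

At time $s_1$ we have $\phi_\infty-\phi(\theta_1)=O(\ell^{-2})$, and hence
$$\phi_\infty-\phi(\theta_j)=(\phi_\infty+o(1))(z_1-z_j).$$
Regularity gives $z_1-z_2\asymp1/\ell$ and
$z_1-z_j\ge(1+M^{-2})(z_1-z_2)$ for $j\ge3$. Part~2 now follows
from~(\ref{eq:phi}). \Cox
\medskip

Agent~1 next grows until almost every trio contains her, while the rest of
the network hardly moves. Write
$$X_j=A_{1j},\qquad H=\av X,\qquad R_j=X_j/H .$$

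\begin{lem}\label{lem:grow}
At a time $s_2=s_1+O(\ell^{-2})$ we have $H=N^{3/4}$. At that time all $R_j$
and all $A_{jk}$ with $j,k\ne1$ are moderate, and $R_k=1+O(\delta)$ for
$k\in B$. Each $A_{jk}$ with $j\ne1$ and $k\in B$ is within a factor
$1+O(1/\ell)$ of its value at $s_1$.
\end{lem}

\pf
Until $H$ reaches $N^{3/4}$, assume provisionally that the quantities claimed
to be moderate lie in $[\ell^{-K},\ell^K]$, that the entries in the last
assertion have changed by a factor at most $e^\delta$, that
$\osc_B\log X\le1$, and that $H\ge\ell^4/2$. Then $T_1=(1+O(\delta))H^2$, and
for $j\ne1$,
$$T_j=(1+O(\delta))\,a_j\big(a_j+2X_j\av{X^\alpha}/N\big).$$
Thus~(\ref{eq:log}) becomes
\begin{equation}\label{eq:X}
\frac d{ds}\log X_j=-1+\frac{1+O(\delta)}3\left[\frac{a_j^\alpha}H
+\frac{\av{X^\alpha}}{a_j+2X_j\av{X^\alpha}/N}
+a_jX_j^{\alpha-1}\av{X/T}\right].
\end{equation}

Put $r=H^\alpha/(1+2H^{1+\alpha}/N)$, so that $r\ge c\ell^2$. For $j\in B$ we
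may replace $a_j$ by one. The bracket is then $O(r)$, its first two terms are
nonincreasing in $X_j$, and its third term has derivative at most $-cr$ in
$\log X_j$. Hence $\osc_B\log X$ has derivative at most
$r(-c\osc_B\log X+C\delta)$, and it stays $O(\delta)$. It follows that
$$\frac d{ds}\log H=(\tfrac23+O(\delta))\,r .$$
So $H$ increases, the elapsed time is $O(\ell^{-4\alpha}+N^{-1/4})=O(\ell^{-2})$,
and $\int Hr\,ds=O(N^{3/4})$.

For general $j$ the first term in the bracket is $o(r)$ and the third is
$(1+O(\delta))a_jR_j^{\alpha-1}r$. When $R_j\ge1$ the second is at most
$(1+o(1))r/a_0$, so
$$\frac d{ds}\log R_j\le\frac r3\Big(\frac1{a_0}-2+2a_jR_j^{\alpha-1}+o(1)\Big).$$
Because $a_0>1/2$, this is negative for $R_j\ge Ca_j^{1/(1-\alpha)}$. When
$R_j\le c$, the third term makes the derivative positive. So $R_j$ stays
moderate.

Finally let $j,k\ne1$. In the equation for $\log A_{jk}$, the summand
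involving agent~1 contributes at most $\ell^{CK}(Hr+1)/N$, whose integral is
negligible. The other summands contribute at most
$C(a_j^\alpha+a_k^\alpha+a_ja_kA_{jk}^{\alpha-1})$. This is $O(\ell)$ if
$k\in B$, and also if $A_{jk}\ge(a_ja_k)^{1/(1-\alpha)}$. Integrating over a
time $O(\ell^{-2})$ proves the remaining assertions and completes the
continuity argument. \Cox

\subsection{The second leader}

Call the agents $k\ge3$ {\em followers}, and let $d_k=\sum_jw_{jk}$.

\begin{lem}\label{lem:second}
There is a constant $C_0\ge1$ such that, with $L=\ell^{C_0}$, at some time
$s_3=s_2+O(\ell^{-2})$ we have $w_{12}\ge L^{100}$, while every follower
satisfies
$$d_k\le L,\qquad w_{1k}\ge1/L,\qquad Z_k\ge1/L,\qquad w_{2k}\ge N^{-2}.$$
\end{lem}

\pf
Fix $Q\ge3$, and let $s_3$ be the first time after $s_2$ that $X_2=N\ell^Q$.
Until then assume provisionally that all $R_j$ and all $A_{jk}$ with $j,k\ne1$
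lie in $[\ell^{-K},\ell^K]$, that the entries within $B$ have changed by a
factor at most $e^\delta$ since $s_2$, that $\osc_B\log X\le1$, and that
$s-s_2\le1/\ell$. The exponent $K$ will depend on $Q$, but the constants
written $c$, $C$ and $O(\cdot)$ will not.

Now $H^{1+\alpha}/N\ge N^{1/8}/4$. For $j\ne1$, the trios omitting agent~1
therefore make a negligible relative contribution to $T_j$, and $T_j$ equals
$(2/N)X_j\av{A_{j\cdot}X^\alpha}$ up to a negligible relative error.
Substitution in~(\ref{eq:log}) gives
\begin{equation}\label{eq:X2}
\dot X_j+X_j=\frac N6(1+O(\delta))\big(1+a_jX_j^\alpha/\av{X^\alpha}\big).
\end{equation}
After division by $X_j$, both terms on the right decrease with $X_j$. As in
the previous proof, $\osc_B\log X$ stays $O(\delta)$.

For $j,k\ne1$, only the summand of~(\ref{eq:log}) involving agent~1 matters:
\begin{equation}\label{eq:A2}
\frac d{ds}\log A_{jk}=-1+\frac{1+O(\delta)}6
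\Big(\frac{R_k^\alpha}{a_j}+\frac{R_j^\alpha}{a_k}\Big).
\end{equation}
In particular the entries within $B$ change by a factor $1+O(1/\ell)$.

Put $(y_j,\tau,b_j)=e^{s-s_2}(X_j/N,\,H/N,\,a_j)$. Use~(\ref{eq:X2}), and
average the equation for $\dot A_{jk}$ over $k\in B$. We find that
$\dot\tau=(1+O(\delta))/3$, and that each of $\dot y_j$ and $\dot b_j$ equals
$$\tfrac16(1+O(\delta))\,(1+b_jR_j^\alpha),\qquad R_j=y_j/\tau .$$
At time $s_2$ both $y_j$ and $\tau$ are negligible. With
$a_j^0=a_j(s_2)\ge1/2$, we conclude that $b_j=(1+O(\delta))(a_j^0+y_j)$ and
\begin{equation}\label{eq:race}
\frac{dy_j}{d\tau}=(\tfrac12+O(\delta))
\Big(1+(a_j^0+y_j)(y_j/\tau)^\alpha\Big).
\end{equation}

This equation is almost separable. Define
$$I(a,y)=\int_0^y\frac{du}{(a+u)u^\alpha}=a^{-\alpha}I(1,y/a),\qquad
\vartheta=\frac{\tau^{1-\alpha}}{2(1-\alpha)},$$
and note that $I(1,\infty)<\infty$. For any $a\ge\max(a_j^0+1,3)$ we have, up
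to negligible errors,
\begin{equation}\label{eq:I}
I(a_j^0,y_j)\ge(1-C\delta)\vartheta,\qquad I(a,y_j)\le(1+C\delta)\vartheta .
\end{equation}
For the first inequality, drop the term $1$ in~(\ref{eq:race}) and integrate.
For the second, observe that $y=\max(y_j,\tau)$ satisfies
$dy/d\tau\le(\frac12+C\delta)(a+y)(y/\tau)^\alpha$.

Write $\bar a=a_2^0\asymp\ell^{1/\alpha}$. The first inequality, with $j=2$,
gives
$$\vartheta\le(1+o(1))\,\bar a^{-\alpha}I(1,\infty)=O(1/\ell).$$
Thus $\tau$ and $s-s_2$ are $O(\ell^{-2})$. For $j\ge3$,
Lemmas~\ref{lem:first} and~\ref{lem:grow} allow us to take
$a=(1-g/2)\bar a$ in the second inequality. This yields
$$I(1,y_j/a)\le(1+o(1))(1-g/2)^\alpha I(1,\infty).$$
Hence $y_j$ and $b_j$ are $O(\bar a)$ for every follower, however large $Q$
is. For agent~2 they are $O(\ell^Q)$.

We check the remaining provisional bounds. We have
$$\frac{d\log R_j}{d\log\tau}
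=(\tfrac12+O(\delta))(R_j^{-1}+b_jR_j^{\alpha-1})-1 .$$
This is positive for $R_j\le1/4$ and negative for
$R_j\ge\max(4,(4b_j)^{1/(1-\alpha)})$. So $\ell^{-C}\le R_j\le\ell^{CQ}$.
By~(\ref{eq:A2}), the derivative of $\log A_{jk}$ lies between $-1$ and $C$
times that of $\log(b_jb_k)$. So $\ell^{-C}\le A_{jk}\le\ell^{CQ}$ as well.
Taking $K>CQ$ completes the continuity argument and shows that $s_3$ is
reached.

At $s_3$ we have $y_2\ge\bar a+1$. The second inequality in~(\ref{eq:I}), with
$j=2$ and $a=\bar a+1$, gives $\vartheta\ge c/\ell$. Hence
$w_{1k}\ge cR_k\tau\ge\ell^{-C}$ for each follower. Also
$$d_k\le C(y_k+b_k)+o(1)\le\ell^C,\qquad
Z_k\ge w_{1k}\sum_{j\in B\setminus\{k\}}w_{jk}w_{1j}^\alpha\ge\ell^{-C},$$
and $w_{2k}\ge N^{-2}$. Choose $C_0\ge1$ at least as large as these exponents
$C$, and then take $Q=100C_0$. \Cox

\subsection{Capture and absorption}

Call a trio {\em stray} if it does not contain both $1$ and $2$. A trio is
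stray exactly when it contains an edge between followers. Let $Y$ be the sum
of $w_e$ over such edges.

Suppose all followers have $d_k\le d$, where $d\ge1$. Then every edge except
$\{1,2\}$ has weight at most $d$. For followers $j,k$ and for $i\in\{1,2\}$,
\begin{equation}\label{eq:stray}
\P(k\mbox{ invites }j)\le\frac{d^2w_{jk}}{Z_k},\qquad
\P(i\mbox{ forms a stray trio})\le\frac{d^2N^{2-2\alpha}Y^\alpha}{Z_i},
\end{equation}
the second by concavity. We also have $Z_k\ge w_{1k}w_{2k}w_{12}^\alpha$ and
$Z_1\ge w_{12}\sum_kw_{1k}w_{2k}^\alpha$, with a similar bound for $Z_2$.

\begin{lem}\label{lem:capture}
From time $s_3+1$ on, every agent has negligible probability of forming a
stray trio. From time $s_3+1.6\ell$ on, $Y=o(1)$, $w_{12}\ge(1-o(1))N$, and
all followers have $w_{1k},w_{2k}\ge1-o(1)$ and $d_k\le6+o(1)$.
\end{lem}

\pf
On $[s_3,s_3+L^{-4}]$ no weight falls below $1-o(1)$ times its value at $s_3$.
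So $w_{1k},Z_k\ge1/(2L)$ and $w_{12}\ge L^{100}/2$. While all follower degrees
are at most $2L$, summing~(\ref{eq:stray}) shows that the expected number of
invitations to a follower is at most
\begin{equation}\label{eq:inv}
2+8L^3/\min_{k\ge3}Z_k .
\end{equation}
Thus $\dot d_k\le40L^4$, and $d_k\le L+40<2L$ throughout the interval.

Stray trios contribute at most $8L^3$ to $Z_k$. The odds that $k$ invites
$\{1,2\}$ are therefore at least
$w_{1k}w_{2k}w_{12}^\alpha/(8L^3)\ge L^{40}w_{2k}$, and
$$\dot w_{2k}\ge\tfrac13\min(1,L^{40}w_{2k})-w_{2k}.$$
Within time $8\ell L^{-40}$, every $w_{2k}$ reaches $L^{-40}$ and stays at
least that large. During the second half of the interval each follower thus
invites $\{1,2\}$ with probability at least $1/2$. At its end,
\begin{equation}\label{eq:R}
w_{12}\ge NL^{-5},\qquad w_{1k},w_{2k}\ge L^{-40},\qquad d_k\le2L\quad(k\ge3).
\end{equation}

In the region~(\ref{eq:R}), the bounds~(\ref{eq:stray}) make each agent's
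stray probability $O(L^CN^{-\alpha})$, and~(\ref{eq:inv}) is $2+o(1)$. Hence,
for $i=1,2$,
$$\dot w_{12}\ge(1-o(1))N-w_{12},\qquad \dot w_{ik}\ge1-o(1)-w_{ik},\qquad
\dot d_k\le6+o(1)-d_k .$$
The region is therefore never left. After a further time $\ell/4$, all the
claimed bounds hold except possibly the one on $Y$.

Whenever $w_{12}\ge N/2$, $w_{ik}\ge1/2$ and $d_k\le7$, the expected number $p$
of stray trios satisfies, by~(\ref{eq:stray}),
\begin{equation}\label{eq:p}
p\le CN^{-\alpha}Y+CN^{-2\alpha}Y^\alpha .
\end{equation}
Since $Y\le4N$, we get
$\dot Y\le4p-Y\le-(1-o(1))Y+CN^{-\alpha}$. A further time $5\ell/4$ makes
$Y=o(1)$. \Cox
\medskip

We return to the random process. With $i$ ranging over $\{1,2\}$ and $k$ over
the followers, define
\begin{align*}
\DD_0&=\{w_{12}\ge0.9N,\ w_{ik}\ge0.9,\ d_k\le6.5,\ Y\le1/2\},\\
\DD&=\{w_{12}\ge N/2,\ w_{ik}\ge1/2,\ d_k\le7,\ Y\le1\}.
\end{align*}

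\begin{lem}\label{lem:absorb}
Let $1/2<\alpha\le1$. There is an $N_1$ such that the following holds with
probability tending to one as $x\to0$, uniformly over $N\ge N_1$ and initial
states in $\DD_0$. The process stays in $\DD$ forever, and only finitely many
trios are stray.
\end{lem}

\pf
The bound~(\ref{eq:p}) is valid also for $\alpha=1$. For large $N$ it gives
$p\le\gamma Y^\alpha$ on $\DD$, with $\gamma=10^{-3}$. Let $n_u$ be the number
of stray trios at step $u$, set to zero once $\DD$ has been left, and put
$$\Sigma_t=x\sum_{u<t}(1-x)^{t-1-u}n_u .$$
Before the exit we have $\xi_{12}(u)=N-n_u$ and $\xi_{ik}(u)\ge1-n_u$. The
edges at a follower receive at most $6+2n_u$ reinforcements, and the edges
between followers at most $3n_u$. So a first exit from $\DD$ at time $t$
requires $\Sigma_t>1/10$.

For $0\le\lambda\le1$ we have $\E(e^{\lambda n_u}\mid\F_u)\le e^{2\gamma\lambda}$,
and hence $\E e^{\Sigma_t/x}\le e^{2\gamma/x}$. The probability of an exit by
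time $t_1=e^{1/(20x)}$ is at most $t_1e^{-(0.1-2\gamma)/x}$, which tends to
zero.

A step without stray trios preserves $\DD$ and multiplies $Y$ by $1-x$. From
any state in $\DD$, the probability that there is never another stray trio is
therefore at least
\begin{equation}\label{eq:never}
\prod_{u\ge0}\big(1-\gamma Y^\alpha(1-x)^{\alpha u}\big)
\ge\exp(-4\gamma Y^\alpha/x).
\end{equation}
Divide $[0,t_1]$ into blocks of $\lceil x^{-2}\rceil$ steps. A block begun in
$\DD$ has no stray trio with conditional probability at least
$e^{-4\gamma/x}$. Since $t_1x^2e^{-4\gamma/x}\to\infty$, with probability
tending to one such a block occurs before any exit. At the end of the first
one $Y\le e^{-1/x}$, and the right side of~(\ref{eq:never}) tends to
one. \Cox
\medskip

\noindent{\sc Proof of Theorem~\ref{th:main}}(ii):
Fix $\ee'>0$ and work on the event of Lemma~\ref{lem:seed}. Part~(a) holds
because $t_0\sim t_*$. By Lemmas~\ref{lem:shadow}--\ref{lem:capture}, outside
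an event of probability $o(1)$, all stray probabilities are negligible from
time $t_0+O(x^{-1}\log\ell)$ until time $t_0+\lfloor1.8\ell/x\rfloor$. At the
latter time the process is in $\DD_0$. Since $x^{-1}\log\ell=o(t_*)$,
Lemma~\ref{lem:absorb} and~(\ref{eq:p}) give (b) and (c). As $\ee'$ was
arbitrary, the theorem follows. \Cox

\subsection{The remaining theorems}

\noindent{\sc Proof of Theorem~\ref{th:traps}}:
Here constants may depend on all parameters and on the initial weights. The
weights are bounded, and every edge of $G(t)$ has $W_e(t+1)\ge1$. So at each
step every host's previous trio has weight at least one in~(\ref{eq:rule}),
and she repeats it with probability at least $c$.

Suppose that no edge outside $G(t)$ has been used between times $t$ and $u$.
The probability of using one at time $u$ is then at most
$\min(1-c,\,C(1-x)^{\alpha(u-t)})$. This is summable in $u$, so
\begin{equation}\label{eq:stay}
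\P\big(G(u)\subseteq G(t)\mbox{ for all }u>t\mid\F_{t+1}\big)\ge c .
\end{equation}

Let $G_\infty$ be the graph of edges used infinitely often, and fix a graph
$G$. On the event $G_\infty=G$ we have $G(t)\subseteq G$ eventually, and
$\P(G_\infty=G\mid\F_{t+1})\to1$ by martingale convergence. Whenever $G(t)$
misses an edge of $G$, this probability is at most $1-c$
by~(\ref{eq:stay}). Hence $G(t)=G_\infty$ for all large $t$.

Every vertex lies in a triangle of $G_\infty$. Suppose $G$ has an edge $e$
such that every vertex has a triangle in $G$ avoiding $e$. Whenever $G(t)=G$,
we have $e\notin G(t+1)$ with conditional probability at least $c$. Such a $G$
is almost surely not the limit, so $G_\infty$ is locked.

Conversely, if $G$ is locked and each agent chooses a triangle of $G$, then
every edge of $G$ is used. This happens at time zero with positive
probability, and~(\ref{eq:stay}) finishes the proof. \Cox
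\medskip

\noindent{\sc Proof of Theorem~\ref{th:head}}:
For fixed $N$, as $x\to0$ the process follows the mean motion on bounded
intervals of rescaled time. By Lemma~\ref{lem:absorb} it suffices to show that
the mean motion enters the interior of $\DD_0$. By symmetry there are just
three weights: $\lambda$ between the agents $1$ and $2$, $\mu$ between either
of them and a follower, and $\nu$ between followers.

First use the normalization $A$. As $N\to\infty$, the equations~(\ref{eq:log})
for these three weights converge locally uniformly to a system in which
$\nu\equiv1$ and
$$\dot\mu=(2\mu-1)(\mu-1)/3,\qquad \dot\lambda/\lambda=(\mu^2-1)/3 .$$
Here $\mu$ reaches $20$ in finite time. Since $d\log\lambda/d\mu>1/2$, by then
$\lambda>e^9$. For large $N$ the mean motion therefore enters the cone
$\{\mu\ge4\nu,\ \lambda\ge8\mu\}$.

Now use the normalization $w$, and put $n=N-2>96$. Let $q=1/Z_3$ and
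$q'=1/Z_1$, where
$$Z_3=\lambda\mu^2+2(n-1)\mu^2\nu+\tbinom{n-1}2\nu^3,\qquad
Z_1=n\lambda\mu^2+\tbinom n2\mu^2\nu .$$
In the cone $q'\le q$. The three values of $m_e/w_e$ are
\begin{align*}
\Gamma_\lambda&=n\mu^2(2q'+q),\\
\Gamma_\mu&=\lambda\mu(2q'+q)+(n-1)\mu\nu(q'+2q),\\
\Gamma_\nu&=2\mu^2(q'+2q)+3(n-2)\nu^2q .
\end{align*}
In the cone, $\Gamma_\mu\ge8(\mu^2+(n-1)\nu^2)q\ge\frac43\Gamma_\nu$. On its
face $\lambda=8\mu$ we have $\Gamma_\mu\le(24+3n/4)\mu^2q<\Gamma_\lambda$. The
cone is therefore invariant, and $\frac d{ds}\log(\mu/\nu)\ge\Gamma_\mu/4$.

If $\mu/\nu$ stayed bounded, then $\int\Gamma_\mu\,ds$ would be finite, and
$\mu$ and $\nu$ would tend to zero. This contradicts $\dot d_k\ge2-d_k$. Hence
$\mu/\nu\to\infty$ and $\lambda/\nu\to\infty$, so all stray probabilities tend
to zero. It follows that $(\lambda,\mu,\nu)\to(N,\,1+2/n,\,0)$, where all the
inequalities defining $\DD_0$ are strict. \Cox

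\end{document}
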